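# Uniform Consistency of the Local Half-Region Depth with a Vanishing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local half-region depth of a curve is the smaller of the probabilities of two adjacent slabs of width $\tau$. Agostinelli (2015) considered its uniform consistency on equicontinuous sets for fixed $\tau$. We determine how fast $\tau$ may tend to zero with the sample size $n$. For data that are locally Brownian, the error over all continuous curves, relative to the maximal depth, tends to zero if and only if $n\tau^7e^{-\pi^2/(2\tau^2)}\to\infty$. Its exact order is then this quantity to the power $-1/3$, and no estimator does better. Under the same condition the deepest curve estimates the most probable path. We also give a sufficient condition for all Hölder Gaussian processes with a random intercept, and show that its exponent is sharp for every fractional Brownian motion.

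## 1 Introduction

A depth function orders a sample of curves from the centre outwards. Local depths (Agostinelli and Romanazzi, 2011) use only a neighbourhood of each point, so that several centres can be detected. Agostinelli (2015) localized the half-region depth of López-Pintado and Romo (2011) by replacing the regions above and below a curve with slabs of width $\tau$. The main result there, Theorem 9, states that the sample local depth converges uniformly on an equicontinuous set when the threshold $\tau$ is fixed and bounded away from zero.

A fixed threshold cannot resolve features finer than $\tau$, so one would like $\tau$ to decrease as $n$ grows. The depth itself then tends to zero, and the error must be compared with the maximal depth. This is the problem studied here.

The closest results for curves concern the global depth. Kuelbs and Zinn (2015) pointed out a gap in the consistency proof of López-Pintado and Romo (2011), and Gijbels and Nagy (2015) gave counterexamples and sufficient conditions. Kuelbs and Zinn added a random intercept to the process, a device we adopt. They obtained uniform consistency on compact sets, and root-$n$ bounds under entropy conditions.

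Vanishing thresholds are treated in $\mathbb R^p$ by Francisci et al. (2022), through a Vapnik–Chervonenkis property that slabs of curves do not have. Kernel estimators of functional densities also use shrinking neighbourhoods (Dabo-Niang, 2002; Ferraty et al., 2012), and uniform results in that literature hold on sets of small entropy (Ferraty et al., 2010). We know of no earlier necessary and sufficient condition on a vanishing threshold for uniform consistency over a whole function space.

Section 2 introduces the notation and the assumptions. Section 3 states the results, Section 4 gives examples and Section 5 contains concluding remarks. All proofs are in the Appendix.

## 2 Functional Data Depth

Let $T=[0,1]$ and give $C(T)$ the supremum norm. Let $Y_1,Y_2,\dots$ be independent copies of a process $Y$ with law $P$ on $C(T)$, and let $P_n$ be the empirical measure. For a constant $\tau>0$, the *slab* of width $\tau$ above $y$ is
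$$S(y,\tau)=\{x\in C(T): y\le x\le y+\tau\}.$$

**Definition 1** (Local half-region depth, Agostinelli, 2015). The local half-region depth of $y$ is
$$ld(y;P,\tau)=\min\{P\,S(y-\tau,\tau),\;P\,S(y,\tau)\}.$$
Its sample version is $ld(y;P_n,\tau)$.

Theorem 9 of Agostinelli (2015) assumes of $P$ only that thin bands have uniformly small probability. This is not enough, even for fixed $\tau$. Take $Y(t)=\xi|t-V|$, with $V$ uniform on $T$ and $\xi$ an independent symmetric sign. The assumption holds because $Y(0)$ is uniform on $[-1,1]$. Take $\tau=2$ and the 1-Lipschitz curves $y_n(t)=\min_{i\le n}|t-V_i|$. Every observation lies in one of the two slabs of $y_n$, according to its sign, so $ld(y_n;P_n,2)\to1/2$. But $Y\ge y_n$ forces $V\in\{V_1,\dots,V_n\}$, so $ld(y_n;P,2)=0$.

We therefore use different assumptions. Let $X$ be a centred Gaussian process with continuous paths, and define the $\sigma$-finite reference measure
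$$\mathbb W(A)=\int_{\mathbb R}\Pr(z+X\in A)\,dz,\qquad \phi(\tau)=\mathbb W S(0,\tau).$$

**(H1)** There are $\Lambda<\infty$ and $\mu_1,\dots,\mu_k\in C(T)$ such that $P(A)\le\Lambda\sum_{i}\mathbb W(A-\mu_i)$ for all Borel sets $A$.

**(H2)** There are $y_0\in C(T)$ and $\kappa>0$ such that $P(y_0+A)\ge\kappa\mathbb W(A)$ for all Borel sets $A\subset\{\|x\|_\infty\le\kappa\}$.

Below, $c$ and $C$ denote positive constants that depend only on the law of $X$ and on $\Lambda,k,\kappa$, unless stated otherwise. By (A.1) in the Appendix, (H1) implies that every slab of width $\tau$ has probability at most $C\phi(\tau)$. By (H2), $ld(y_0;P,\tau)\ge\kappa\phi(\tau)$ for $\tau\le\kappa$. The maximal depth thus has order $\phi(\tau)$, and we study the relative error
$$\Delta_n(\tau)=\frac1{\phi(\tau)}\sup_{y\in C(T)}\big|ld(y;P_n,\tau)-ld(y;P,\tau)\big| .$$
This is a supremum of Borel functions over a Polish space, so it is measurable on the completed probability space.

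## 3 Local Functional Depth with a Vanishing Threshold

### 3.1 The Brownian case

In this subsection $X$ is a standard Brownian motion. The eigenfunction expansion of Brownian motion killed outside an interval gives
$$\phi(\tau)=\frac{8\tau}{\pi^2}\sum_{j\text{ odd}}j^{-2}e^{-j^2\pi^2/(2\tau^2)},\qquad \frac{8}{\pi^2}\le\frac{\phi(\tau)}{\tau e^{-\pi^2/(2\tau^2)}}\le1. \tag{1}$$
The error is governed by
$$\lambda=\lambda_n(\tau)=n\,\tau^6\phi(\tau).$$
The first theorem gives its exact order, jointly in $n$ and $\tau$.

**Theorem 2.** *Assume (H1) and put $R=\lambda^{1/3}\tau^{-6}$. There are $c,C,\tau_0>0$ such that:*

*i. if $\tau\le1$ and $\lambda\ge1$, then $\Pr(\Delta_n(\tau)>C\lambda^{-1/3})\le Ce^{-cR}$;*

*ii. if (H2) holds, $\tau\le\tau_0$ and $\lambda\ge1$, then $\Pr(\Delta_n(\tau)<c\lambda^{-1/3})\le Ce^{-cR}$;*

*iii. if (H2) holds, $\tau\le\tau_0$ and $\lambda<1$, then $\Pr(\Delta_n(\tau)\ge c)\ge c$.*

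*Moreover, $R\ge c(\log n)^3$ whenever $\tau\le 1$ and $\lambda\ge1$.*

The lower bounds use only curves $y$ for which $y-y_0$ is $\frac12$-Hölder with constant $\sqrt2$. They therefore already hold on a fixed equicontinuous set.

The theorem identifies all admissible sequences of thresholds.

**Corollary 3.** *Under (H1) and (H2), the following are equivalent for $\tau_n\in(0,1]$:*

*i. $\Delta_n(\tau_n)\to0$ almost surely;*

*ii. $\Delta_n(\tau_n)\to0$ in probability;*

*iii. $\lambda_n(\tau_n)\to\infty$, that is,*
$$\log n-\frac72\log\log n-\frac{\pi^2}{2\tau_n^2}\longrightarrow+\infty .$$

*Under (H1) alone, almost surely for all large $n$, $\Delta_n(\tau)\le C\lambda_n(\tau)^{-1/3}$ simultaneously for all $\tau\le1$ with $\lambda_n(\tau)\ge1$.*

The last statement allows $\tau$ to be chosen from the data. For comparison, at a single curve the relative error is $O_P((n\phi(\tau))^{-1/2})$. Pointwise consistency therefore needs only the condition in iii with $\frac12$ in place of $\frac72$, and there is a range of thresholds where it holds while uniform consistency fails.

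This failure is not a defect of the sample depth, since no estimator improves on Theorem 2.

**Theorem 4.** *Assume (H1) and (H2), and let $\tau\le\tau_0$. For every estimator $\hat D(\cdot)$ based on $n$ observations there is a law $Q$ with $\frac12P\le Q\le\frac32P$ such that*
$$Q^{n}\Big(\sup_y|\hat D(y)-ld(y;Q,\tau)|\ge c\,\phi(\tau)\min(1,\lambda^{-1/3})\Big)\ge\frac16 .$$

We turn to the maximizer. Let $\mathcal I(y)=\frac12\int_0^1\dot y^2$ if $y$ is absolutely continuous, and $\mathcal I(y)=\infty$ otherwise. If $P$ has a continuous density $g$ with respect to $\mathbb W$, put
$$f(y)=g(y)e^{-\mathcal I(y)}.$$
Then $-\log f$ is the Onsager–Machlup functional of $P$, and the maximizers of $f$ are the most probable paths (Dürr and Bach, 1978; Dashti et al., 2013). The population limit behind the next theorem is classical. Corollary 3 transfers it to the sample.

**Theorem 5.** *Assume (H1). Let $P$ have a continuous density $g$ such that $g(x_j)\to0$ whenever $|x_j(0)|\to\infty$ and $\max x_j-\min x_j$ stays bounded. Let $\tau_n\to0$ and $\lambda_n(\tau_n)\to\infty$. Then, almost surely:*

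*i. $ld(y;P_n,\tau_n)/\phi(\tau_n)\to f(y)$ for all $y\in C(T)$;*

*ii. if $f$ has a unique maximizer $\hat y$ on a closed set $E\subset C(T)$, with $f(\hat y)>0$, then any maximizers $\hat y_n$ of $ld(\cdot;P_n,\tau_n)$ on $E$ satisfy $\|\hat y_n-\hat y\|_\infty\to0$.*

The set $E$ may be all of $C(T)$, or a closed ball around a partial centre.

### 3.2 Other Gaussian processes

Now let $X$ satisfy, for some $0<\alpha\le1$,
$$\mathbb E(X(t)-X(s))^2\le C|t-s|^{2\alpha}. \tag{2}$$
The exponent $6$ is the value at $\alpha=1/2$ of
$$\beta=\frac{1+\alpha}{\alpha^2}.$$

**Theorem 6.** *Assume (2) and (H1), and let $\tau_n\in(0,1]$.*

*i. $\Delta_n(\tau_n)\to0$ almost surely if*
$$\frac{n\,\tau_n^{\beta}\,\phi(\tau_n)}{\log^{1+1/(2\alpha)}(e/\tau_n)}\longrightarrow\infty .$$

*ii. Let $X$ be a fractional Brownian motion with Hurst index $\alpha\in(0,1)$, and assume (H2). Suppose that $n\tau_n^{\beta-\eta}\phi(\tau_n)\le1$ for some $\eta>0$ and all large $n$. Then $\Delta_n(\tau_n)$ does not tend to zero in probability. If also $n\phi(\tau_n)\to\infty$, then $\Delta_n(\tau_n)\to\infty$ in probability.*

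## 4 Examples

### 4.1 Mixtures

Let $Y=\mu_\zeta+Z+X$, with independent $\zeta$, $Z$ and $X$, where $X(0)=0$. The label $\zeta$ takes finitely many values, with probabilities $w_i>0$, and the means $\mu_i$ are continuous. The intercept $Z$ has a continuous density $p$ vanishing at infinity. Then (H1) and (H2) hold. If $X$ is a Brownian motion and the $\mu_i$ are of class $C^2$, Theorem 5 applies with
$$f(y)=\sum_iw_i\,p\big(y(0)-\mu_i(0)\big)\,e^{-\mathcal I(y-\mu_i)} .$$

### 4.2 Diffusions

Let $Y$ be the stationary solution of $dY=-V'(Y)\,dt+dB$, where $V$ is a nonconstant polynomial of even degree with positive leading coefficient. This includes the Ornstein–Uhlenbeck process and double-well diffusions. By Girsanov's theorem,
$$g(x)\propto\exp\Big\{-V(x(0))-V(x(1))-\frac12\int_0^1(V'^2-V'')(x(t))\,dt\Big\}.$$
This density is bounded, positive and continuous, and it tends to zero as $|x(0)|\to\infty$. All results of Section 3.1 apply.

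## 5 Concluding remarks

For locally Brownian data, the range of thresholds on which the local half-region depth can be estimated uniformly is now known exactly. The sample depth attains the optimal rate throughout that range.

For the other fractional Brownian motions the exponent $\beta$ is identified, but a factor $\tau^{o(1)}$ separates the two conditions of Theorem 6. We have treated constant thresholds only, and we have not studied the modified depth. We do not claim that $\lambda_n\to\infty$ is necessary for the convergence of the maximizer.

## Appendix

Section A collects estimates for slabs, and Section B proves the results of Section 3. We write $\phi$ for $\phi(\tau)$, and $\operatorname{osc}_Jx=\max_Jx-\min_Jx$, omitting $J$ when $J=T$. For an interval $G$, the symbols $\mathbb W_G$ and $\phi_G$ refer to paths and slabs over $G$.

## A Auxiliary results

We use three classical properties of Gaussian measures (Bogachev, 1998): the Cameron–Martin formula, log-concavity, and Anderson's inequality. The last says that translating a symmetric convex set cannot increase its measure. Log-concavity passes to $\mathbb W$ by Prékopa's theorem.

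The set of $z$ with $z+X\in S(y,\tau)$ has length $(\tau-\operatorname{osc}(X-y))_+$. Anderson's inequality therefore gives
$$\mathbb WS(y,\tau)=\int_0^\tau\Pr(\operatorname{osc}(X-y)\le s)\,ds\le\int_0^\tau\Psi(s)\,ds=\phi(\tau), \tag{A.1}$$
where $\Psi(s)=\Pr(\operatorname{osc}X\le s)$. The same holds over any interval $G$. For Brownian motion, (1) and scaling give $\phi_G(\tau)\le\tau e^{-\pi^2|G|/(2\tau^2)}$.

Under (H1) and (H2), for small $\tau$, the slab $S(y_0,\tau)$ contains no observation with probability at least $e^{-Cn\phi}$. The sample depth of $y_0$ is then zero, so
$$\Pr(\Delta_n(\tau)\ge\kappa)\ge e^{-Cn\phi}. \tag{A.2}$$

**Lemma 7.** *Let $\xi$ belong to the closed linear span of the increments of $X$, with variance $\sigma^2$, and put $v(t)=\mathbb E\,\xi X(t)$. For a Borel set $A$ and a slab $S$ of width $\tau$ over $G$,*
$$\int_Ae^\xi\,d\mathbb W=e^{\sigma^2/2}\,\mathbb W(A-v),\qquad\int_Se^\xi\,d\mathbb W\le e^{\sigma^2/2}\phi_G(\tau). \tag{A.3}$$
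*Under (2), for every interval $J$ and $u>0$,*
$$\mathbb W(S\cap\{\operatorname{osc}_Jx>u\})\le C\phi_G(\tau)\exp(-cu^2/|J|^{2\alpha}). \tag{A.4}$$

**Proof.** The identity is the Cameron–Martin formula, and the inequality in (A.3) follows from it and (A.1). Taking multiples of an increment for $\xi$ gives
$$\mathbb W(S\cap\{|x(t)-x(s)|>u\})\le2\phi_G(\tau)\exp(-cu^2/|t-s|^{2\alpha}).$$
If $\operatorname{osc}_Jx>u$, then for some $j\ge0$ one of the $2^j$ dyadic increments of level $j$ in $J$ exceeds $cu2^{-j\alpha/2}$ in absolute value. Summing these bounds proves (A.4) for $u\ge|J|^\alpha$. For smaller $u$ it follows from (A.1). ∎

A *bracket* is a pair of Borel sets $L\subset U$. It *covers* $S$ if $L\subset S\subset U$. A family of brackets has *overlap* at most $N$ if each path belongs to the set $U$ of at most $N$ of its members. The next lemma removes any need for tail conditions on $P$.

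**Lemma 8.** *Suppose that the slabs of width $\tau$ are covered by a countable family of brackets with overlap at most $N$ and $\mathbb W(U\setminus L)\le\theta$. Under (H1), they are covered by at most $(N/\theta+1)^k$ brackets with $P(U\setminus L)\le C\theta$.*

**Proof.** Write $P=\sum_iQ_i$ with $Q_i\le\Lambda\mathbb W(\cdot-\mu_i)$. Fix $i$ and translate the family by $\mu_i$. It still covers all slabs, and the sum of $Q_i(U)$ over the family is at most $N$.

Keep the brackets with $Q_i(U)>\theta$. List the others and cut the list into groups on which the sum of $Q_i(U)$ lies in $[\theta,2\theta]$, with possibly one last group of sum at most $\theta$. Replace each group by the bracket $(\emptyset,\bigcup U)$. This leaves at most $N/\theta+1$ brackets, each with $Q_i(U\setminus L)\le C\theta$.

Finally, if $(L_i,U_i)$ covers a slab for each $i$, so does $(\bigcup_iL_i,\bigcap_iU_i)$. ∎

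To avoid logarithmic losses in the Brownian case we use the Brownian version of Burke's theorem (Harrison and Williams, 1990; O'Connell and Yor, 2001). Let $B$ be a two-sided Brownian motion, let $\delta>0$, and put
$$q_1(t)=\sup_{s\le t}\{B(s)-B(t)-|t-s|/\delta\}.$$
The theorem states that $B+2q_1-2q_1(0)$ is again a two-sided Brownian motion. The variable $q_1(0)$ is exponential with mean $\delta/2$. By time reversal the same facts hold for $q_2$, defined with the supremum over $s\ge t$.

**Lemma 9.** *Let $X$ be a Brownian motion, $J$ an interval of length $\ell$, $m\ge1$ an integer and $\delta=(\ell/m)^{1/2}$. The slabs of width $\tau$ over $J$ are covered by a countable family of brackets with $\mathbb W_J(U\setminus L)\le14\delta$ and overlap at most $36^m(\tau/\delta+2)^2$.*

**Proof.** Take $J=[0,\ell]$ and divide it into closed cells $I_1,\dots,I_m$ of length $\delta^2$. We first bracket the constraint $x\le b$, where $b=y+\tau$. Put
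$$b_j=\delta\lfloor\min\nolimits_{I_j}b/\delta\rfloor,\qquad\tilde b_j=\min_i(b_i+\delta|i-j|),\qquad A=\{i:\tilde b_i=b_i\}.$$
By the triangle inequality, the minimum defining $\tilde b_j$ is attained in $A$. The increments of $\tilde b$ lie in $\{0,\pm\delta\}$. So, given $\min_jb_j$, the code $(A,(b_i)_{i\in A})$ takes at most $6^m$ values.

Let $\bar x(t)=\max_{s\in J}\{x(s)-|t-s|/\delta\}$, and define
$$F(x)=\max_{i\in A}(\max\nolimits_{I_i}x-b_i),\qquad F_+(x)=F(\bar x),\qquad F_-(x)=\max_{i\in A}(\min\nolimits_{I_i}x-b_i)-\delta .$$
These functionals depend on $b$ only through its code. We claim that
$$\{F_+\le0\}\subset\{x\le b\}\subset\{F_-\le0\}.$$
The second inclusion is clear. For the first, let $s\in I_j$ and let $i\in A$ attain $\tilde b_j$. Put $t=s+(i-j)\delta^2\in I_i$. Then $x(s)\le\bar x(t)+\delta|i-j|\le\tilde b_j\le b(s)$.

Since $F_\pm(x+z)=F_\pm(x)+z$ for constants $z$,
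$$\mathbb W_J(F_-\le0<F_+)=\mathbb E[F_+(B)-F_-(B)].$$
For $a=1,2$ put $B_a=B+2q_a$ and $D_a=F(B_a)-F(B)\ge0$. Burke's theorem gives $\mathbb ED_a=2\mathbb Eq_a(0)=\delta$. Since $\bar B\le\max(B_1,B_2)$,
$$F_+(B)\le F(B)+D_1+D_2 .$$

Let $i$ attain the maximum in $F(B)$. Let $s$ and $t$ be points of $I_i$ where $B$ is largest and smallest, and put $\omega=B(s)-B(t)$. One of $q_1(t),q_2(t)$ is at least $\omega-\delta$. Hence $\max_aB_a(t)\ge B(s)+\omega-2\delta$, which gives $\omega\le D_1+D_2+2\delta$. Therefore
$$F_-(B)\ge F(B)-\omega-\delta\ge F(B)-D_1-D_2-3\delta ,$$
and $\mathbb E[F_+(B)-F_-(B)]\le7\delta$.

Every path of the slab satisfies $\min_jb_j-\tau\le\min_Jx\le\min_jb_j+\delta$. Add this condition to the outer set. A given path then lies in the outer sets of at most $6^m(\tau/\delta+2)$ codes. Treat the constraint $x\ge y$ symmetrically, and intersect the two brackets. ∎

**Lemma 10.** *Let $X$ be a Brownian motion, assume (H1), and let $\tau,\varepsilon\in(0,1]$. The slabs of width $\tau$ are covered by at most $\exp(C\varepsilon^{-2}\tau^{-6})$ brackets with $P(U\setminus L)\le C\varepsilon\phi$.*

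**Proof.** Divide $T$ into $M=\lceil\tau^{-2}\rceil$ windows $J_1,\dots,J_M$ of length $\ell\in[\tau^2/2,\tau^2]$. On each window apply Lemma 9 with $m=\lceil(M/\varepsilon)^2\rceil$. Given $y$, let $(L_i,U_i)$ cover its slab over $J_i$, so that
$$\mathbb W_{J_i}(U_i\setminus L_i)\le\eta\tau,\qquad\eta=14\varepsilon/M .$$
Let $L$ be the set of paths that lie in $L_i$ on $J_i$ for all $i$, and define $U$ likewise. These brackets cover all slabs. Their overlap is at most $e^{CmM}\le\exp(C\varepsilon^{-2}\tau^{-6})$.

The Brownian transition density over a time at least $\ell$ is at most $1/\tau$. So if the intervals $G_a$ are separated by gaps of length at least $\ell$, the Markov property gives, for Borel sets $E_a\subset C(G_a)$,
$$\mathbb W(x|_{G_a}\in E_a\text{ for all }a)\le\tau\prod_a\frac{\mathbb W_{G_a}(E_a)}{\tau}. \tag{A.5}$$

Let $x\in U\setminus L$. Among the indices $i$ with $x|_{J_i}\notin L_i$, choose a maximal set $A$ containing no two consecutive integers. It is nonempty. On every window whose index is at distance at least two from $A$, the path lies in $L_i$, and hence in the slab of $y$. These windows form runs of total length at least $1-3|A|\tau^2$.

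Apply (A.5) to the runs and to the windows $J_i$, $i\in A$. The paths that produce a given $A$ have measure at most
$$\tau e^{-\pi^2/(2\tau^2)}\big(e^{3\pi^2/2}\eta\big)^{|A|}.$$
Summing over nonempty $A$ and using (1),
$$\mathbb W(U\setminus L)\le C\phi\,[(1+C\eta)^M-1]\le C\varepsilon\phi .$$
Lemma 8 completes the proof, because $\log(1/(\varepsilon\phi))\le C\varepsilon^{-2}\tau^{-6}$. ∎

## B Proofs

**Proof of Theorem 2.** If $\lambda\ge1$, then (1) gives $\log n\le\log\lambda+C\tau^{-2}\le CR^{1/3}$. This is the last assertion.

*Part i.* It suffices to bound $|(P_n-P)S|$ uniformly over slabs $S$ of width $\tau$. We use truncated chaining, as in Birgé and Massart (1993). Choose the integer $d\ge0$ with $2^d\le\lambda^{1/3}<2^{d+1}$. For $0\le j\le d$, let $(L_j,U_j)$ be a bracket covering $S$ from Lemma 10 with $\varepsilon=2^{-j}$. There are at most $e^{H_j}$ such brackets, where $H_j=C4^j\tau^{-6}$. We have
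$$|(P_n-P)S|\le|(P_n-P)L_0|+\sum_{j=1}^d|(P_n-P)(1_{L_j}-1_{L_{j-1}})|+|(P_n-P)(U_d\setminus L_d)|+C2^{-d}\phi .$$
The functions at level $j$ are bounded by one and have second moment at most $C2^{-j}\phi$. There are at most $2e^{2H_j}$ of them.

Apply Bernstein's inequality at level $j$ with exponent $3H_j+R$, and take a union bound. Outside an event of probability $Ce^{-R}$, the right-hand side is, for all $S$, at most
$$C\sum_{j=0}^d\left(\sqrt{\frac{2^{-j}\phi\,(H_j+R)}{n}}+\frac{H_j+R}{n}\right)+C2^{-d}\phi .$$
Since $\tau^{-6}/n=\phi/\lambda$ and $R/n=\phi\lambda^{-2/3}$, this is at most
$$C\phi\big(2^{d/2}\lambda^{-1/2}+\lambda^{-1/3}+4^d\lambda^{-1}+(d+1)\lambda^{-2/3}+2^{-d}\big)\le C\phi\lambda^{-1/3}.$$

*Parts ii and iii.* We perturb a slab by bumps chosen from the data, in the spirit of Dudley (1982). By translation take $y_0=0$, and let $\tau_0\le\min(1/3,\kappa)$. Put
$$\rho=\min(1,\lambda^{-1/3}),\qquad m=\lceil\rho^{-2}\tau^{-6}\rceil,\qquad\delta=m^{-1/2}\le\tau^3 .$$
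Divide $T$ into cells $I_1,\dots,I_m$ of length $\delta^2$. Let $A_j$ be the set of paths that

- lie in $[0,\tau]$ on $I_j$ and in $[\delta,\tau]$ outside $I_j$;
- lie in $[2\delta,3\delta]$ at both ends of $I_j$;
- are smaller than $\delta$ at the midpoint of $I_j$.

These sets are disjoint. By scaling, the conditions on $I_j$ have $\mathbb W_{I_j}$-measure at least $c\delta$. Given the path on $I_j$, its two outer pieces are independent Brownian motions under $\mathbb W$, the left one run backwards. Started from $z\in[2\delta,3\delta]$, such a motion stays in $[\delta,\tau]$ for a time $t\le1$ with probability at least
$$\sin\Big(\pi\frac{z-\delta}{\tau-\delta}\Big)e^{-\pi^2t/(2(\tau-\delta)^2)}\ge c\,\frac\delta\tau\,e^{-\pi^2t/(2\tau^2)} .$$
The last step uses $\delta\le\tau^3$. Hence $\mathbb W(A_j)\ge c(\delta/\tau)^3\phi\ge c\rho^3\tau^6\phi$.

The law $P$ has no atoms, by (H1). By (H2) we can therefore choose sets $A_j^+\subset A_j$ and $A_j^-\subset A_j-\tau$ of common probability $p=c_1\rho^3\tau^6\phi$, where $c_1\le1/8$ is a small constant. These $2m$ sets are disjoint, and
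$$np\le1/8,\qquad c_1\rho\phi\le mp\le2c_1\rho\phi .$$
Let $A$ be their union. We take $\tau_0$ so small that $2mp\le1/2$ and every slab of width $\tau$ has probability at most $1/32$.

For $\sigma\in\{0,1\}^m$, let $y_\sigma$ vanish on $I_j$ if $\sigma_j=0$, and be the symmetric tent of height $\delta$ on $I_j$ if $\sigma_j=1$. Then
$$|y_\sigma(t)-y_\sigma(s)|\le\min(\delta,2|t-s|/\delta)\le\sqrt{2|t-s|}.$$
Write $S_\sigma^+=S(y_\sigma,\tau)$ and $S_\sigma^-=S(y_\sigma-\tau,\tau)$. By construction,
$$S_\sigma^\pm\cap A=\bigcup_{j:\,\sigma_j=0}A_j^\pm . \tag{B.1}$$

Choose $\sigma_j=0$ exactly when $A_j^+\cup A_j^-$ contains no observation. The number of observations in $A$ is binomial with mean at most $m/4$. It is at most $m/2$, except with probability $e^{-m/12}$. In that case (B.1) gives, for both signs,
$$(P_n-P)(S_\sigma^\pm\cap A)\le-mp/2 .$$

Now condition on which observations fall in $A$ and on their values. This fixes $\sigma$, and the other observations are independent with law $P(\cdot\mid A^c)$. The conditional mean of $P_n(S_\sigma^\pm\setminus A)$ is at most
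$$\frac{P(S_\sigma^\pm\setminus A)}{1-2mp}\le P(S_\sigma^\pm\setminus A)+\frac{mp}8 .$$
By Bernstein's inequality, this mean is exceeded by $mp/8$ with probability at most $e^{-cn\phi\rho^2}$. So with probability at least $1-e^{-m/12}-2e^{-cn\phi\rho^2}$, both slabs satisfy $P_nS_\sigma^\pm\le PS_\sigma^\pm-mp/4$. On that event $\Delta_n(\tau)\ge c_1\rho/4$.

If $\lambda\ge1$, then $m\ge R$ and $n\phi\rho^2=R$, which proves ii. If $\lambda<1$, then $\rho=1$ and $m\ge3^6$. The probability above is then at least $1/2$ once $n\phi$ exceeds a constant. For smaller $n\phi$, use (A.2). ∎

**Proof of Corollary 3.** If $\lambda_n(\tau_n)\to\infty$, Theorem 2.i and the Borel–Cantelli lemma give almost sure convergence. Otherwise $\lambda_n(\tau_n)$ is bounded along a subsequence. There $\tau_n\to0$, and Theorem 2.ii–iii exclude convergence in probability.

With $s_n=\pi^2/(2\tau_n^2)$, formula (1) gives $\log\lambda_n=\log n-s_n-\frac72\log s_n+O(1)$. Considering separately $s_n\le\frac12\log n$, $s_n\ge2\log n$ and the range in between gives the explicit form of the condition.

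For the last claim, cover the interval $\{\tau\le1:\lambda_n(\tau)\ge1\}$ by a grid of at most $n+1$ points, with mesh at most $1/n$, that includes its endpoints. Since $R\ge c(\log n)^3$, almost surely for large $n$ the bound on slabs proved in Theorem 2.i holds at all grid points. A slab of intermediate width lies between two slabs of neighbouring widths. By (A.1) and (H1), their probabilities differ by at most $C/n\le C\phi\lambda^{-1/3}$. Finally $\tau\ge c(\log n)^{-1/2}$ on the interval, so by (1) the quantity $\phi\lambda^{-1/3}$ changes by a bounded factor between neighbours. ∎

**Proof of Theorem 4.** We apply the method of Assouad (1983) to the construction above. For small $\tau_0$, we can choose disjoint sets $A_1^0,\dots,A_m^0$ of probability $2p$ outside $\{\|x\|_\infty\le2\tau\}$. They meet neither $A$ nor any $S_\sigma^\pm$.

For $v\in\{-1,1\}^m$, let $dQ_v/dP$ equal $1+v_j/2$ on $A_j^+\cup A_j^-$, equal $1-v_j/2$ on $A_j^0$, and equal $1$ elsewhere. By (B.1),
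$$ld(y_\sigma;Q_v,\tau)=ld(y_\sigma;P,\tau)+\frac p2\sum_{j:\,\sigma_j=0}v_j .$$
So the depths under $Q_v$ and $Q_{v'}$ differ at some $y_\sigma$ by at least $p\,d_H(v,v')/2$, where $d_H$ is the Hamming distance.

Let $\hat v$ minimize $\max_\sigma|\hat D(y_\sigma)-ld(y_\sigma;Q_v,\tau)|$ over $v$. Under $Q_v$, the error of $\hat D$ is at least $p\,d_H(\hat v,v)/4$.

When $d_H(v,v')=1$, the total variation distance between $Q_v^n$ and $Q_{v'}^n$ is at most $2np\le1/4$. Averaging over $v$, each coordinate of $\hat v$ is therefore wrong with probability at least $3/8$. So for some $v$ we have $\mathbb E\,d_H(\hat v,v)\ge3m/8$, and hence $d_H(\hat v,v)\ge m/4$ with probability at least $1/6$. The error is then at least $mp/16\ge c\rho\phi$. ∎

**Proof of Theorem 5.** If $\mathcal I(y)<\infty$, the identity in (A.3) and the symmetry of $\{\|x\|_\infty\le\tau/2\}$ give $\mathbb WS(y,\tau)\ge e^{-\mathcal I(y)}\phi$.

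For any $y$ and $t_0<\dots<t_d$ in $T$, apply the inequality in (A.3) to $\xi=\sum_i\theta_i(X(t_i)-X(t_{i-1}))$. Optimizing over the $\theta_i$ gives
$$\mathbb WS(y,\tau)\le\phi\exp\Big\{-\sum_i\frac{(|y(t_i)-y(t_{i-1})|-\tau)_+^2}{2(t_i-t_{i-1})}\Big\}. \tag{B.2}$$
The supremum over partitions of the sum with $\tau=0$ is $\mathcal I(y)$. Since $g$ is continuous, we obtain
$$\frac{ld(y;P,\tau_n)}{\phi(\tau_n)}\to f(y),\qquad\limsup_n\frac{ld(y_n;P,\tau_n)}{\phi(\tau_n)}\le f(y)\quad\text{whenever }y_n\to y. \tag{B.3}$$
By Theorem 2.i, $\Delta_n(\tau_n)\to0$ almost surely. This proves i.

On the same event, $\liminf_n ld(\hat y_n;P,\tau_n)/\phi(\tau_n)\ge f(\hat y)>0$. By (H1), for each large $n$ there is $i$ such that $\mathbb WS(\hat y_n-\mu_i,\tau_n)/\phi(\tau_n)$ is bounded below by a fixed positive number. Then (B.2) with a single increment gives
$$|\hat y_n(t)-\hat y_n(s)|\le\max_i|\mu_i(t)-\mu_i(s)|+C'\sqrt{|t-s|}+\tau_n$$
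for a constant $C'$. So $(\hat y_n)$ is equicontinuous and has bounded oscillation.

The values $\hat y_n(0)$ are bounded, since otherwise the supremum of $g$ over $S(\hat y_n,\tau_n)$ would tend to zero along a subsequence. Hence $(\hat y_n)$ is relatively compact. By (B.3), each limit point $y\in E$ has $f(y)\ge f(\hat y)$, and so equals $\hat y$. ∎

**Proof of Theorem 6.** Put $\gamma=\tau^{1+1/\alpha}$. Under (2), Talagrand's small ball bound gives $\Psi(s)\ge\exp(-Cs^{-1/\alpha})$ for $s\le1$ (see Li and Shao, 2001). In particular $\log(1/\phi)\le C\tau^{-1/\alpha}$.

The function $\log\Psi$ is concave and nonpositive. Its slope on $[\tau/2,\infty)$ is therefore at most $(4/\tau)\log(1/\Psi(\tau/4))\le C/\gamma$. Since $\phi\ge(\gamma/2)\Psi(\tau-\gamma/2)$, we get for all $u\ge0$
$$\Psi(\tau+u)\le Ce^{Cu/\gamma}\phi/\gamma,\qquad\phi(\tau+u)\le Ce^{Cu/\gamma}\phi. \tag{B.4}$$

*Part i.* Fix $\varepsilon\in(0,1]$ and put $\delta=\varepsilon\gamma/4$. Let $m$ be the least integer with $\delta^2m^{2\alpha}\ge D\log(e/\delta)$, where $D$ is a large constant. Divide $T$ into $m$ equal cells $I_j$, and put $\omega(x)=\max_j\operatorname{osc}_{I_j}x$.

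Given $y$, let $a_j$ and $b_j$ be $\max_{I_j}y$ and $\min_{I_j}y$ rounded down to multiples of $\delta$. The slab $S(y,\tau)$ is covered by
$$L=\{a_j+\delta\le x\le b_j+\tau\text{ on }I_j\text{ for all }j\},$$
$$U=\{\max\nolimits_{I_j}x-a_j\text{ and }\min\nolimits_{I_j}x-b_j\text{ lie in }[0,\tau+\delta]\text{ for all }j\}.$$
These brackets have overlap at most $(\tau/\delta+2)^{2m}$.

If $x\in U$ and $\omega(x)\le u$ with $u\ge\delta$, then $x\in S(y-2u,\tau+4u)$. If $x\in S(y+2\delta,\tau-4\delta)$ and $\omega(x)\le\delta$, then $x\in L$. So by (A.1) and (B.4), the part of $U\setminus L$ where $\omega\le\delta$ has measure at most
$$8\delta\,\Psi(\tau+4\delta)\le C\varepsilon\phi .$$
By (A.4) and (B.4), the part where $2^i\delta<\omega\le2^{i+1}\delta$, for $i\ge0$, has measure at most
$$Cm\phi\exp\{C2^i-cD4^i\log(e/\delta)\}.$$
For large $D$ these terms sum to at most $C\delta\phi$.

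Lemma 8 now gives at most $e^H$ brackets with $P(U\setminus L)\le C\varepsilon\phi$, where
$$H\le C_\varepsilon\,\tau^{-\beta}\log^{1+1/(2\alpha)}(e/\tau).$$
All the sets $L$ and $U$ involved have probability at most $C\phi$. Bernstein's inequality gives
$$\Pr(\Delta_n(\tau)>C\varepsilon)\le4\exp(H-c\varepsilon^2n\phi).$$
By hypothesis $H=o(n\phi)$. Also $n\phi\ge\tau^{-\beta}\ge\tau^{-2/\alpha}$ for large $n$, so $\log n=\log(n\phi)+\log(1/\phi)\le C(n\phi)^{1/2}$. The probabilities are therefore summable for every $\varepsilon$.

*Part ii.* The hypothesis forces $\tau=\tau_n\to0$. By (A.2) we may assume that $n\phi\to\infty$. Take $y_0=0$. We show that most observations from two slightly wider slabs fit into the two slabs of a single curve.

Extend $X$ to $\mathbb R$, so that $\mathbb W$ is invariant under time shifts. Write $K_G(s)=\{|x|\le s\text{ on }G\}$.

*Step 1: a single window.* Let $\ell=c_0\tau^{1/\alpha}$ with $c_0$ small. Let $s\ge\tau/2$, and let $J$ be an interval of length at most $2\ell$ that contains a point $t$ of the interval $G$.

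Under $\mathbb W$ restricted to $K_G(s)$, the distribution of $x(t)$ is symmetric, log-concave and supported in $[-s,s]$. So at least a quarter of the mass has $|x(t)|\le s/4$. By (A.4), at most an eighth has $\operatorname{osc}_Jx>s/4$. Hence
$$\mathbb W(K_G(s)\cap K_J(s/2))\ge\tfrac18\mathbb WK_G(s). \tag{B.5}$$
If $J\subset G$, log-concavity of $u\mapsto\mathbb W(K_G(s)\cap K_J(s-u))$ then gives
$$\mathbb W(K_G(s)\setminus K_J(s-u))\le\frac{5u}{s}\,\mathbb WK_G(s),\qquad0\le u\le s/2. \tag{B.6}$$

*Step 2: widening the slab.* For fractional Brownian motion, $\log(1/\phi(s))\asymp s^{-1/\alpha}$ as $s\to0$ (Monrad and Rootzén, 1995). Compare the concave function $\log\phi$ at $2\tau$ and at a large fixed multiple of $\tau$. This shows that its slope on $[\tau,2\tau]$ is at least $c/\gamma$.

Fix a large $D$ and put $\delta=D\gamma$ and $r=\tau/2+\delta$. For small $\tau$,
$$\phi(2r)\ge e^{cD}\phi,$$
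with $c$ independent of $D$. By (B.4), $\phi(2r+6\delta)\le C_D\phi$. Let $\nu$ be the normalized restriction of $\mathbb W$ to $K_T(r)$.

*Step 3: a single cell.* Divide $T$ into $m=\lceil\tau^{-\beta}\rceil$ cells of length $h=1/m$, and note that $h=o(\ell)$. Let $I$ be a cell that meets $[2\ell,1-2\ell]$, and put
$$N=K_T(r)\cap\{\max\nolimits_Ix>r-2\delta\}.$$
We claim that, for every $p>1$,
$$\nu(N)\le C_{D,p}\,h^{1-1/p}. \tag{B.7}$$
The argument counts disjoint time shifts, an idea used for the maximum of fractional Brownian motion by Molchan (1999).

Let $I^*$ be the union of $I$ and its two neighbours. Let $v$ be a rescaled copy of a fixed smooth bump, with $0\le v\le3\delta$, equal to $3\delta$ on $I$ and supported in $I^*$. By the spectral representation of $X$, we have $v=\mathbb E\,\xi X(\cdot)$ for some $\xi$ as in Lemma 7 with
$$\sigma^2\le C\int|\hat v(w)|^2|w|^{2\alpha+1}\,dw\le C\delta^2h^{-2\alpha}\le C_D .$$

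Paths in $N+v$ lie in $K_T(r+3\delta)$. They exceed $r$ somewhere on $I$, and nowhere on $T\setminus I^*$. Shift this event to the right in time by $4hi$, for the integers $0\le i\le\ell/(4h)$. The shifted events are disjoint and have equal measure. They all lie in $K_G(r+3\delta)\setminus K_J(r)$, where $G=[\ell,1]$ and $J\subset G$ is an interval of length $\ell+h$.

By (B.5), applied with the window $[0,\ell]$, we have $\mathbb WK_G(r+3\delta)\le8\phi(2r+6\delta)$. So (B.6) gives
$$\mathbb W(N+v)\le C_D\,\frac h\ell\,\frac\delta\tau\,\phi\le C_D\,h\phi .$$
By (A.3) and Hölder's inequality,
$$\mathbb W(N)\le\int_{N+v}e^\xi\,d\mathbb W\le\mathbb W(N+v)^{1-1/p}\big(e^{p^2\sigma^2/2}\phi(2r+6\delta)\big)^{1/p}.$$
This proves (B.7). By symmetry, the same bound holds for $-x$.

*Step 4: selecting observations.* Call $x\in K_T(r)$ *regular* if $|x|\le r-2\delta$ on $[0,2\ell]\cup[1-2\ell,1]$. By (B.6), $\nu(x\text{ is not regular})\to0$.

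If two regular paths satisfy $\|x-x'\|_\infty>\tau$, then both exceed $r-2\delta$ in absolute value at a common point of $[2\ell,1-2\ell]$. By (B.7), two independent draws from $\nu$ form such a pair with probability at most $C_{D,p}\,h^{1-2/p}$. Choose $p>2\beta/\eta$, so that $n\phi\,h^{1-2/p}\to0$.

Put $\theta=\kappa\phi(2r)/2$. By (H2), the sample can be generated so that each observation equals $x+\tau/2$ with probability $\theta$ and $x-\tau/2$ with probability $\theta$, where $x$ is drawn from $\nu$. Among these paths $x$, discard those that are not regular. Discard also the regular ones at distance more than $\tau$ from another regular one.

The expected number discarded is $o(n\theta)$, and $n\theta\to\infty$. So with probability tending to one, at least $n\theta/2$ paths of each sign remain. Let $y$ be the average of their pointwise maximum and minimum. Every remaining path satisfies $\|x-y\|_\infty\le\tau/2$, so that $x+\tau/2\in S(y,\tau)$ and $x-\tau/2\in S(y-\tau,\tau)$. Therefore
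$$ld(y;P_n,\tau)\ge\theta/2\ge\kappa e^{cD}\phi/4,\qquad\text{while}\qquad ld(y;P,\tau)\le\Lambda k\phi .$$
Since $D$ is arbitrary, $\Delta_n(\tau_n)\to\infty$ in probability. ∎
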